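# Global Convergence of Randomly Started Bregman Proximal Gradient for Gromov–Wasserstein on Symmetric Shapes and Regular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local solvers for the Gromov–Wasserstein (GW) problem are known to approach critical points. On symmetric data, however, the critical point reached from the usual start is not a matching. We prove that a small random perturbation of that start can carry the Bregman proximal gradient (BPG) method to a global optimum. For mirror-symmetric shapes and shapes of revolution with generic density, and for round spheres, BPG reaches arbitrarily small distortion with high probability. This holds for noisy discretizations, with an iteration count independent of their size. For almost every dense regular graph, one of two opposite random starts recovers the isomorphism in polynomially many iterations. The proofs rest on a Perron–Frobenius property of the GW Hessian, which aligns its most unstable direction with the unknown correspondence.

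## 1 Introduction

The GW distance [18] is a standard model for graph alignment and shape correspondence. It is a nonconvex quadratic program, and it is computed by local methods such as the entropic iteration [20] and BPG [23]. Li et al. [14] studied these methods through an error bound and recommended BPG-type solvers for shape matching. Their convergence theorem for BPG assumes that the iterates stay away from the boundary. Chen and So [4] have since proved convergence without that assumption, and further convergent solvers appear in [9, 15, 17, 24]. All of these guarantees concern critical points.

A user needs a matching, and symmetric data show how far a critical point can be from one. On two regular graphs the product coupling is already critical. On a mirror-symmetric shape, every iterate obtained from the product coupling gives equal weight to a point and to its mirror image. The toy example in [14] is chosen to have no symmetry, but the objects in its shape benchmark include a mug, a chair and a human body. A natural remedy is a random start, which Houry et al. [9] use to explore the GW landscape numerically. Saddle-avoidance theorems such as [13] do not say where such a run ends. It might, for instance, match the arms of a body directly and the legs through the mirror.

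We determine where it ends. Theorem 12 shows that BPG lingers at the symmetric saddle for a sharply defined time, and gives a condition under which it then passes to a global optimum. Theorem 14 verifies this condition for almost every perturbation on a class of shapes with mirror or rotational symmetry, and transfers the conclusion to noisy meshes. Theorem 16 gives exact recovery in polynomially many iterations on regular graphs. To our knowledge, these are the first global guarantees for a local GW solver on inputs that colour refinement cannot resolve.

The closest global results concern convex relaxations. The doubly stochastic relaxation is exact for generic asymmetric graphs [1], and Dym [5] showed that its solution set is the convex hull of the isomorphisms for generic reflection-symmetric ones. Its power is governed by colour refinement [7, 12, 22], so it is uninformative on regular graphs. Araya and Tyagi [2] observed that a positive definite similarity matrix rounds to the correct permutation, and analyzed one mirror step on noiseless Gaussian data.

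We borrow two further ideas. That a small random start acts as a power method, so that trajectories leave a saddle along its top eigenvector, is known from matrix factorization [16, 21]. Lemma 9 is an instance of Perron–Frobenius theory for positive maps [6]. The difficulties specific to GW are that the saddle may lie at infinity in the mirror coordinates, and that the trajectory must be followed through the entire nonlinear phase.

## 2 Problem and Algorithm

### 2.1 Problem Setup

A *space* is a compact metric space $(M,d)$ with a Borel probability measure $\mu$ of full support and a symmetric Lipschitz kernel $D:M^2\to[0,1]$. For a graph, $d$ is the discrete metric, $\mu$ is uniform and $D$ is the adjacency matrix. For a shape, $D=d$.

**Definition 1 (GW distance).** The distortion of a coupling $\pi$ of two spaces $X,Y$ is
$$\operatorname{dis}(\pi)=\Big(\iint |D_X(x,x')-D_Y(y,y')|^2\,\mathrm d\pi(x,y)\,\mathrm d\pi(x',y')\Big)^{1/2},$$
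and $\mathrm{GW}(X,Y)=\min_\pi\operatorname{dis}(\pi)$.

For a signed measure $\mathsf m$ on $X\times Y$, let $\|\mathsf m\|_1$ be its total variation, let $\langle F,\mathsf m\rangle=\int F\,\mathrm d\mathsf m$, and put
$$G(\mathsf m)(x,y)=\int D_X(x,x')D_Y(y,y')\,\mathrm d\mathsf m(x',y').$$
In matrix notation $G(\pi)=D_X\pi D_Y$. On couplings, $\operatorname{dis}(\pi)^2=\text{const}-2\langle G(\pi),\pi\rangle$.

A kernel $(a\oplus b)(x,y)=a(x)+b(y)$ is called *additive*. For every bounded measurable kernel $S$ on a product of probability spaces, there is a unique coupling $\Pi(S)$ whose density with respect to the product measure is $e^{S+a\oplus b}$ with $a,b$ bounded [19]. The potentials are continuous if $S$ is. They can be taken equal if $X=Y$ and $S$ is symmetric.

### 2.2 Randomly Started BPG

Fix a step size $t\in(0,1]$. BPG defines $\pi^{k+1}$ as the coupling that minimizes $-t\langle G(\pi^k),\pi\rangle+\mathrm{KL}(\pi|\pi^k)$. We write it in mirror coordinates.

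> **BPG with start $\eta\Xi$**
> $$S^0=\eta\,\Xi,\qquad \pi^k=\Pi(S^k),\qquad S^{k+1}=S^k+t\,G(\pi^k).\tag{1}$$

The usual product start is $\eta=0$. For shapes we use
$$\Xi(x,y)=\frac1\ell\sum_{l=1}^{\ell}\xi_l\,D_X(x,x_l)\,D_Y(y,y_l),\tag{2}$$
where $x_l\sim\mu_X$, $y_l\sim\mu_Y$ and $\xi_l\sim\mathrm{Unif}[-1,1]$ are all independent. The pairs $(x_l,y_l)$ carry no information about the correspondence.

**Theoretical Insights.** Identify two isomorphic inputs through an isomorphism that the algorithm does not know. Then (1) preserves positive semidefinite (PSD) kernels, and a PSD trajectory never loses a distinction it has made between two points. A random start is not PSD. However, it is filtered by a power iteration while the iterates wait at the saddle, and the dominant eigenspace contains PSD kernels. If the surviving direction is PSD for some choice of the isomorphism, the run follows a PSD trajectory to that isomorphism.

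## 3 Theoretical Results

Our estimates come from one stability property of $\Pi$, valid on arbitrary probability spaces. Its constants do not depend on $S$, which matters because $S^k$ diverges. For a coupling $\pi$, put $|F|_\pi=\inf_{a,b}\|F-a\oplus b\|_{L^2(\pi)}$.

**Lemma 2 (Stability).** Let $\pi=\Pi(S)$, $\pi'=\Pi(S+R)$ and $\bar\pi=(\pi+\pi')/2$. For every bounded $F$,
$$|\langle F,\pi'-\pi\rangle|\le |F|_{\bar\pi}|R|_{\bar\pi},$$
$$\|\pi'-\pi\|_1^2\le \mathrm{KL}(\pi|\pi')+\mathrm{KL}(\pi'|\pi)=\langle R,\pi'-\pi\rangle\le|R|_{\bar\pi}^2 .$$

*Proof.* Let $p,p',\bar p$ be the densities and put $\chi^2=\int(p'-p)^2/\bar p$. Additive kernels integrate to zero against $\pi'-\pi$. Hence Cauchy–Schwarz gives $|\langle F,\pi'-\pi\rangle|\le|F|_{\bar\pi}\chi$ and $\|\pi'-\pi\|_1\le\chi$. The logarithmic mean is at most the arithmetic mean, so
$$\chi^2\le\int(p'-p)\log(p'/p)=\langle R,\pi'-\pi\rangle\le|R|_{\bar\pi}\chi.\qquad\blacksquare$$

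Two consequences will be used repeatedly. First, $\|G(\mathsf m)\|_\infty\le\|\mathsf m\|_1$, so any two runs of (1) satisfy
$$\|\pi^{k+j}-\tilde\pi^{k+j}\|_1\le\|S^{k+j}-\tilde S^{k+j}\|_\infty\le2^j\|S^k-\tilde S^k\|_\infty.\tag{3}$$
Second, $\mathsf m=\pi^{k+1}-\pi^k$ satisfies $\|\mathsf m\|_1^2\le t\langle G(\pi^k),\mathsf m\rangle$. Thus $2\langle G(\pi^k),\mathsf m\rangle+\langle G(\mathsf m),\mathsf m\rangle\ge0$, that is,
$$\operatorname{dis}(\pi^{k+1})\le\operatorname{dis}(\pi^k).\tag{4}$$

In the rest of this section $X=Y=M$.

### 3.1 Positive Semidefinite Trajectories

Kernels are now continuous. Write $Tf=\int D(\cdot,y)f(y)\,\mathrm d\mu(y)$, $D_x=D(x,\cdot)$ and $v_{xy}=D_x-D_y$, so that $\|v_{xy}\|_\infty\le1$. Inner products of functions are taken in $L^2(\mu)$. We also write $\langle v,Pv\rangle=\iint v(x)P(x,y)v(y)\,\mathrm d\mu\,\mathrm d\mu$ and $\pi(f,g)=\int f(x)g(y)\,\mathrm d\pi$. For $S\succeq0$ put
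$$\Delta_S(x,y)=S(x,x)+S(y,y)-2S(x,y)\ge0 .$$

If $S\succeq0$, the density $e^{a(x)}e^{a(y)}e^{S(x,y)}$ of $\pi=\Pi(S)$ is PSD by the Schur product theorem. Therefore $G(\pi)(x,y)=\pi(D_x,D_y)$ is PSD, and $\Delta_{G(\pi)}(x,y)=\pi(v_{xy},v_{xy})$. In particular, $S^0\succeq0$ implies $S^0\preceq S^1\preceq\cdots$.

**Lemma 3.** Let $S\succeq P\succeq0$ and $\pi=\Pi(S)$.

(a) If $M$ is partitioned into $N$ Borel cells and $\Delta_P\le\omega$ within each cell, then $\int\Delta_P\,\mathrm d\pi\le\omega+2\log N$.

(b) If $\|P\|_\infty\le1$ and $\|v\|_\infty\le1$, then $\langle v,Pv\rangle^2\le2\pi(v,v)$.

*Proof.* Let $p$ be the density of $\pi$. The kernel $pe^{-P}$ is PSD because $S-P$ is.

(a) The kernel $K=pe^{\Delta_P/2}$ is a diagonal rescaling of $pe^{-P}$, so it is PSD. If $1_i$ are the indicators of the cells, then
$$\int e^{\Delta_P/2}\,\mathrm d\pi=\langle1,K1\rangle\le N\sum_i\langle1_i,K1_i\rangle\le Ne^{\omega/2}.$$
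Now apply Jensen's inequality.

(b) The numbers $c_l=\frac1{l!}\int v(x)v(y)P^le^{-P}\,\mathrm d\pi$, with pointwise powers, are nonnegative. They satisfy
$$\sum c_l=\pi(v,v),\qquad \sum lc_l=\int v(x)v(y)P\,\mathrm d\pi,\qquad\sum l^2c_l=\int v(x)v(y)(P+P^2)\,\mathrm d\pi\le2 .$$
Since $\pi(f,f)\ge\pi(f,1)^2$ for all $f$, the kernel $p-1$ is PSD. So is $(p-1)P$, and hence $\sum lc_l\ge\langle v,Pv\rangle$. Cauchy–Schwarz completes the proof. $\blacksquare$

For a PSD kernel $\sigma$, let $\mathcal A(\sigma)$ be the smallest closed $T$-invariant subalgebra of $C(M)$ that contains $1$ and all functions $T\sigma_z$, where $\sigma_z=\sigma(z,\cdot)$. We call $\sigma$ *resolving* if $\mathcal A(\sigma)$ separates points, or equivalently equals $C(M)$. The *colour classes* of $M$ are the common level sets of $\mathcal A=\mathcal A(0)$. For a graph they are the classes computed by colour refinement.

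Call a start $S^0$ *$(\zeta,r)$-admissible for $\sigma$* if $S^0\succeq P\succeq0$ for some $P$ with $\|P\|_\infty\le1$ and
$$\langle v,Pv\rangle\ge r\big(\langle v,\sigma v\rangle-\zeta\big)\quad\text{whenever }\|v\|_\infty\le1.$$
Put $e_j(f)=\|f(x)-f(y)\|_{L^2(\pi^j)}$.

**Proposition 4 (Uniform Progress).** Let $\sigma\succeq0$, $f\in\mathcal A(\sigma)$ and $\varepsilon>0$. There is $\zeta>0$ with the following property. For every $r>0$ there is $J$ such that $e_j(f)\le\varepsilon$ for all $j\ge J$ and all $(\zeta,r)$-admissible starts.

*Proof.* Define
$$[f]=\lim_{\zeta\downarrow0}\ \sup_{r>0}\ \limsup_{j\to\infty}\ \sup e_j(f),$$
where the last supremum is over $(\zeta,r)$-admissible starts and is $0$ if there are none. This is a seminorm with $[1]=0$, $[f]\le2\|f\|_\infty$ and $[fg]\le\|f\|_\infty[g]+\|g\|_\infty[f]$. Its null space is therefore a closed algebra. We show that it is $T$-invariant and contains each $T\sigma_z$.

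Let $\bar\pi^j=\frac1j\sum_{s<j}\pi^s$ and $h_j(x,y)=\bar\pi^j(v_{xy},v_{xy})\le\|v_{xy}\|_\infty^2$. We have $S^j=S^0+jt\,G(\bar\pi^j)$. Apply Lemma 3(a) to the second summand, with cells of small diameter. This gives $\int h_j\,\mathrm d\pi^j\le\omega_j$, where $\omega_j\to0$ does not depend on the PSD start.

Next, $Tf(x)-Tf(y)=\langle v_{xy},f\rangle$. This differs from $\bar\pi^j(v_{xy},f)$ by at most $\frac1j\sum_{s<j}e_s(f)$. Also $|\bar\pi^j(v_{xy},f)|\le h_j(x,y)^{1/2}\|f\|_\infty$, because $\bar\pi^j$ is a PSD form. Hence
$$e_j(Tf)\le\|f\|_\infty\,\omega_j^{1/2}+\frac1j\sum_{s<j}e_s(f),$$
and so $[Tf]\le[f]$.

Finally, $S^s\succeq P$ for every $s$, so Lemma 3(b) gives $\langle v_{xy},Pv_{xy}\rangle^2\le2h_j(x,y)$. For $f=T\sigma_z$ we obtain
$$(f(x)-f(y))^2\le\sigma(z,z)\langle v_{xy},\sigma v_{xy}\rangle\le\sigma(z,z)\Big(\zeta+r^{-1}\sqrt{2h_j(x,y)}\Big).$$
Integrating against $\pi^j$ shows that $[f]=0$. $\blacksquare$

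This identifies the saddle that a perturbed run must leave. Let $B^k$ and $\beta^k=\Pi(B^k)$ be the iterates from $B^0=0$. Let $\mathcal F$ be the $\sigma$-algebra generated by $\mathcal A$, and let $E$ be the conditional expectation given $\mathcal F$.

**Corollary 5.** The density of $\beta^k$ is $\mathcal F\otimes\mathcal F$-measurable up to null sets. Moreover, $\beta^k$ converges weakly to the coupling $\beta$ given by $\beta(f,g)=\langle f,Eg\rangle$.

*Proof.* The $L^2$ closure of $\mathcal A$ is $L^2(\mathcal F)$. It is invariant under the self-adjoint operator $T$, so $ET=TE$. Hence $G$ preserves $\mathcal F\otimes\mathcal F$-measurability. So does $\Pi$, by existence on $(M,\mathcal F)$ and uniqueness on $M$. This proves the first claim and gives $\beta^k(f,g)=\beta^k(Ef,Eg)$. Approximate $Eg$ in $L^2$ by elements of $\mathcal A$, and apply Proposition 4 with $\sigma=P=0$. $\blacksquare$

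On finite spaces we also need a local statement, which holds for any start. Let $\iota$ be the identity coupling.

**Lemma 6 (Local Linear Convergence).** Let $M$ be finite. Suppose that $\mu(x)\ge\kappa$ and $\|v_{xy}\|_{L^2}^2\ge\kappa$ for all $x\ne y$, with $\kappa>0$. If $\pi^K$ has off-diagonal mass at most $\kappa/32$, then $\|\pi^k-\iota\|_1\le(1+t\kappa/8)^{K-k}$ for all $k\ge K$.

*Proof.* Let $u_k=\|\pi^k-\iota\|_1/2$ be the off-diagonal mass and let $V_k=\mathrm{KL}(\iota|\pi^k)$. Then $u_k\le V_k$, and $V_k\le2u_k$ when $u_k\le\kappa/2$. From (1),
$$V_{k+1}-V_k=t\langle G(\pi^k),\pi^{k+1}-\iota\rangle-\mathrm{KL}(\pi^{k+1}|\pi^k).$$
Since $\langle G(\iota),\pi-\iota\rangle=-\frac12\int\|v_{xy}\|_{L^2}^2\,\mathrm d\pi$, the right side is at most $-t(\kappa/2-4u_k)u_{k+1}$. By induction, $V_k\le\kappa/16$ and $(1+t\kappa/8)V_{k+1}\le V_k$ for all $k\ge K$. $\blacksquare$

### 3.2 The Most Unstable Direction

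**Assumption 7.** There is a map $x\mapsto\mu_x$ into probability measures, Lipschitz for the 1-Wasserstein distance, such that $Ef(x)=\int f\,\mathrm d\mu_x$.

This holds if $M$ is finite, if $T1$ is constant, or if the colour classes are the orbits of a compact group of measure-preserving isometries.

Let $\mathbb B$ be the Banach algebra of $\frac12$-Hölder kernels, with norm $\|\cdot\|\ge\|\cdot\|_\infty$ and dual norm $\|\cdot\|_*$. Below, $C$ and $c$ denote positive constants independent of $k$ and $\eta$. We have $\|G(\mathsf m)\|\le C\|\mathsf m\|_1$. By Corollary 5 and the Arzelà–Ascoli theorem,
$$\epsilon_k:=\|\beta^k-\beta\|_*\to0 .$$

Applying $E$ in either variable gives commuting bounded projections $E_1,E_2$ of $\mathbb B$. Put $F_\perp=(I-E_1)(I-E_2)F$, which vanishes for additive $F$. Since $ET=TE$, we have $D_\perp=(I-E_1)D=(I-E_2)D$. This kernel is symmetric, Lipschitz and bounded by $1$. Define
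$$G_\perp(\mathsf m)=G(\mathsf m)_\perp=\int D_\perp(\cdot,x')\otimes D_\perp(\cdot,y')\,\mathrm d\mathsf m(x',y'),$$
$$L_kR=G_\perp(R\beta^k),\qquad LR=G_\perp(R\beta).$$
Multiplication by the density of $\beta^k$ commutes with the orthogonal projections $E_1,E_2$ of $L^2(\mu\otimes\mu)$. Therefore
$$L_kR=L_kR_\perp=G(R_\perp\beta^k),\qquad R_\perp\beta^k\text{ has zero marginals.}\tag{5}$$

The formula for $L$ also defines a compact self-adjoint operator $H$ on $L^2(\beta)$. Up to a negative factor, $H$ is the Hessian of the GW objective at $\beta$ along couplings that respect the colour classes. Put $\lambda=\|H\|\le1$.

**Lemma 8.** The operator $L$ is compact on $\mathbb B$. Its nonzero eigenvalues are those of $H$ and are semisimple. Moreover, $\|L_k-L\|\to0$, and for every coupling $\pi$ and every $F\in\mathbb B$,
$$|F|_\pi^2\le\|F_\perp\|_{L^2(\beta)}^2+C\|F\|^2\|\pi-\beta\|_*.\tag{6}$$

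*Proof.* The kernels $L_kR$ and $LR$ have Lipschitz constant at most $C\|R\|$, and $\|L_kR-LR\|_\infty\le C\epsilon_k\|R\|$. This gives compactness and, by interpolation, norm convergence. The operators $L$ and $H$ are the two compositions of the restriction $\mathbb B\to L^2(\beta)$ with the map $h\mapsto G_\perp(h\beta)$. They therefore have the same nonzero eigenvalues, with the same Jordan structure.

For continuous $f$ we have $\int(Ef(x)-Ef(y))^2\,\mathrm d\beta=0$. Thus $\mu_x=\mu_y$ for $\beta$-almost all $(x,y)$. The kernel
$$F'(x,y)=F(x,y)-E_1F(y,y)-E_2F(x,x)+E_1E_2F(x,x)$$
therefore equals $F_\perp$ $\beta$-almost everywhere. It differs from $F$ by an additive kernel, and $\|(F')^2\|\le C\|F\|^2$. This proves (6). $\blacksquare$

**Lemma 9 (Perron–Frobenius Property).** If $\lambda>0$, then $\mathcal V=\ker(L-\lambda I)$ contains a nonzero PSD kernel.

*Proof.* The density of $\beta^k$ is PSD. By the Schur product theorem, $L_k$ preserves PSD kernels, and it preserves PSD $2\times2$ block kernels when applied to each block. The same then holds for $L$. Hence, for Lipschitz $f$ and $g$,
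$$\|L^j(f\otimes g)\|_\infty^2\le\|L^j(f\otimes f)\|_\infty\,\|L^j(g\otimes g)\|_\infty .$$
Such products span a dense subspace of $L^2(\beta)$, so the left side is at least $c\lambda^{2j}$ for some $f,g$. Both factors on the right are $O(\lambda^j)$. It follows that
$$\lambda^{-j}L^j(f\otimes f)=R_++(-1)^jR_-+o(1),$$
where $LR_\pm=\pm\lambda R_\pm$ and $R_+,R_-$ are not both zero. Both $R_++R_-$ and $R_+-R_-$ are PSD. Hence $R_+$ is PSD and nonzero. $\blacksquare$

Let $\Gamma$ be a group of isometries of $M$ that preserve $\mu$ and $D$. It may be trivial. The group $\Gamma\times\Gamma$ acts on kernels, with one factor acting on each variable. This action preserves distortion and commutes with (1), $L_k$ and $L$.

**Assumption 10.** We have $\lambda>0$, and every linear map of $\mathcal V$ that commutes with $\Gamma\times\Gamma$ is a scalar.

The second condition is automatic when $\dim\mathcal V=1$. Put $\Lambda=1+t\lambda$ and $\Phi_{k,j}=(I+tL_{k-1})\cdots(I+tL_j)$.

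**Lemma 11 (Linearized Dynamics).** There is a positive nondecreasing sequence $g_k$ with $g_{k+1}/g_k\to\Lambda$ and $\|\Phi_{k,j}\|\le Cg_k/g_j$ for $j\le k$. It can be normalized so that $\Phi_{k,0}/g_k$ converges to a bounded equivariant projection $\Theta$ of $\mathbb B$ onto $\mathcal V$.

*Proof.* Let $\mathcal W$ be the spectral complement of $\mathcal V$. The spectral radius of $I+tL$ on $\mathcal W$ is less than $\Lambda$. Choose an equivalent norm with $\|v+w\|=\max(\|v\|,\|w\|)$ for $v\in\mathcal V$ and $w\in\mathcal W$, in which $I+tL$ has norm at most $\Lambda'\in[1,\Lambda)$ on $\mathcal W$. Put $\alpha_k=t\|L_k-L\|$ and $\alpha=(\Lambda-\Lambda')/4$. Fix $K$ with $\alpha_k\le\alpha$ for $k\ge K$.

For $k\ge K$, the map $I+tL_k$ preserves the cone $\|w\|\le\|v\|$. By Assumption 10,
$$\Phi_{k,K}v=g_k(v+Y_kv)\qquad(v\in\mathcal V)$$
for scalars $g_k$ and maps $Y_k:\mathcal V\to\mathcal W$ of norm at most $1$. Comparing components gives
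$$|g_{k+1}/g_k-\Lambda|\le\alpha_k,\qquad\|Y_{k+1}\|\le\frac{\Lambda'\|Y_k\|+\alpha_k}{\Lambda-\alpha}.$$
Hence $Y_k\to0$.

Write an arbitrary solution of the linear recursion as $v_k+Y_kv_k+w_k$, with $v_k\in\mathcal V$ and $w_k\in\mathcal W$. Then
$$\|v_{k+1}-(g_{k+1}/g_k)v_k\|\le\alpha\|w_k\|,\qquad\|w_{k+1}\|\le(\Lambda'+2\alpha)\|w_k\| .$$
Since $\Lambda'+2\alpha<\Lambda-\alpha$, the sequence $w_k/g_k$ decays geometrically and $v_k/g_k$ converges. Set $g_k=1$ for $k<K$. We obtain the bound on $\Phi_{k,j}$ and an equivariant limit $\Theta:\mathbb B\to\mathcal V$.

On $\mathcal V$ the map $\Theta$ is a scalar $s$. Let $\sigma$ be the kernel from Lemma 9. Then $\Phi_{K,0}\sigma\succeq\sigma$, so $\Phi_{k,0}\sigma\succeq\Phi_{k,K}\sigma$. Dividing by $g_k$ and passing to the limit gives $s\ge1$. Replace $g_k$ by $sg_k$. $\blacksquare$

### 3.3 Global Convergence of BPG

**Theorem 12 (Global Convergence from a Small Start).** Suppose that Assumptions 7 and 10 hold. Let $\Xi\in\mathbb B$, and suppose that some element of $\Gamma\times\Gamma$ maps $\Theta\Xi$ to a resolving PSD kernel. Put $k_\eta=\log(1/\eta)/\log\Lambda$. As $\eta\downarrow0$, the iterates (1) behave as follows.

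(a) For $0<s<1$, $\pi^{\lfloor sk_\eta\rfloor}$ converges weakly to $\beta$.

(b) For $s>1$, $\sup_{k\ge sk_\eta}\operatorname{dis}(\pi^k)\to0$.

(c) If $M$ is finite, then for every sufficiently small $\eta>0$ the sequence $\pi^k$ converges linearly to the coupling induced by an element of $\Gamma$.

*Proof.* By equivariance we may assume that $\sigma=\Theta\Xi$ is itself PSD and resolving. Put
$$R^k=S^k-B^k,\qquad U^k=R^k_\perp,\qquad N^k=R^k-U^k,\qquad r_k=\eta g_k .$$
Then $R^{k+1}=R^k+tG(\pi^k-\beta^k)$.

**Step 1: Alignment.** Write $\pi^k=e^{\psi}\beta^k$, where $\psi-R^k$ is additive. Then
$$\pi^k-\beta^k=\psi\beta^k+(e^\psi-1-\psi)\beta^k.\tag{7}$$
The last term is a positive measure of mass $\mathrm{KL}(\beta^k|\pi^k)$, which is at most $\|R^k\|_\infty^2$ by Lemma 2. Applying $G_\perp$ and using (5), we get
$$\|U^{k+1}-(I+tL_k)U^k\|\le C\|R^k\|^2.\tag{8}$$

Suppose that $\|R^k\|\le c$ for a small constant $c$. By (5), $\hat\pi=(1+U^k)\beta^k$ is a coupling. It equals $\Pi(B^k+\log(1+U^k))$, and $G(\hat\pi-\beta^k)=L_kU^k$ contributes nothing to $N^{k+1}$. Let $\bar\pi$ be the midpoint of $\pi^k$ and $\hat\pi$. Lemma 2 gives
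$$\|N^{k+1}-N^k\|\le C\|\pi^k-\hat\pi\|_1\le C|N^k|_{\bar\pi}+C\|R^k\|^2 .$$
We have $N^k_\perp=0$ and $\|\bar\pi-\beta\|_*\le\epsilon_k+C\|R^k\|$. Hence (6) yields
$$\|N^{k+1}\|\le\big(1+C(\epsilon_k+\|R^k\|)^{1/2}\big)\|N^k\|+C\|R^k\|^2.\tag{9}$$
Choose $c$ so small that the factor in (9) is at most $\Lambda^{1/2}$ for all large $k$.

Now iterate (8) and (9), using Lemma 11 and $\Lambda^{(k-j)/2}\le Cg_k/g_j$. Note that $\Theta\Xi_\perp=\Theta\Xi$ by (5). As long as $\|R^j\|\le c$ for all $j<k$, we obtain
$$\|R^k-r_k\sigma\|\le\tau_kr_k+Cr_k\sum_{j<k}\|R^j\|^2/r_j,$$
where $\tau_k\to0$ does not depend on $\eta$. Since $\sum_{j<k}r_j\le Cr_k$, an induction on the bound $\|R^j\|\le(\|\sigma\|+\sup_i\tau_i+1)r_j$ produces $r_*>0$ such that
$$\|R^k-r_k\sigma\|\le\tau_kr_k+Cr_k^2\qquad\text{whenever }r_k\le r_*.\tag{10}$$
As $g_k=\Lambda^{k+o(k)}$, this proves (a).

**Step 2: Comparison with a PSD Trajectory.** Let $\tilde S^k$, $\tilde\pi^k$ and $\tilde R^k$ refer to the run started at $\eta\sigma$. This run is PSD. It also satisfies (10), because $\Theta\sigma=\sigma$. Put $\Omega^k=S^k-\tilde S^k$. For $\rho\le r_*/3$, let $k(\rho)$ be the last index with $r_k\le\rho$. We claim that, for fixed $\rho$,
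$$\|\Omega^{k(\rho)}\|\to0\qquad(\eta\downarrow0).\tag{11}$$

Choose $\kappa>0$ with $\kappa\|G(\mathsf m)\|\le\lambda\|\mathsf m\|_1$ for all $\mathsf m$, and put
$$x_k=\max\big(\|\Omega^k_\perp\|_{L^2(\beta)},\ \kappa\|\Omega^k\|\big),\qquad s_k=\epsilon_k+r_k .$$
Let $k\le k(\rho)$, let $\mathsf m=\pi^k-\tilde\pi^k$, and let $\bar\pi$ be the midpoint of the two couplings. By (10), $\|\bar\pi-\beta\|_*\le Cs_k$. Lemma 2 and (6) then give
$$\|\mathsf m\|_1\le|\Omega^k|_{\bar\pi}\le(1+Cs_k)x_k .$$
For a unit vector $h\in L^2(\beta)$, the kernel $F=G_\perp(h\beta)$ satisfies $F=F_\perp$, $\|F\|\le C$ and $\|F\|_{L^2(\beta)}\le\lambda$. Using Lemma 2 and (6) again,
$$\int h\,G_\perp(\mathsf m)\,\mathrm d\beta=\langle F,\mathsf m\rangle\le|F|_{\bar\pi}|\Omega^k|_{\bar\pi}\le\lambda(1+Cs_k)x_k .$$
Since $\Omega^{k+1}=\Omega^k+tG(\mathsf m)$, the last two displays imply
$$x_{k+1}\le\Lambda(1+Cs_k)x_k .$$

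Take $0<\rho'<\rho$. By (10), $x_{k(\rho')}\le C\rho'^2+o(1)$. As $\eta\downarrow0$, the indices between $k(\rho')$ and $k(\rho)$ tend to infinity while their number stays bounded. Over these indices $\sum s_k\le C\rho+o(1)$, so the product of the factors $\Lambda(1+Cs_k)$ is eventually at most $C\rho/\rho'$, with $C$ independent of $\rho'$. Thus $\limsup x_{k(\rho)}\le C\rho\rho'$. Letting $\rho'\downarrow0$ proves (11).

**Step 3: The Nonlinear Phase.** Let $k=k(\rho)$ and $P=tG(\tilde\pi^k)$. Then $\tilde S^{k+1}\succeq P\succeq0$ and $\|P\|_\infty\le1$. By (10),
$$P=tG(\beta^k)+\tilde R^{k+1}-\tilde R^k=tG(\beta^k)+(r_{k+1}-r_k)\sigma+O(\rho^2)+o(1).$$
Here $G(\beta^k)\succeq0$, and $r_{k+1}-r_k\ge c\rho$ for small $\eta$. Hence $\tilde S^{k+1}$ is $(C\rho,c\rho)$-admissible for $\sigma$ when $\eta$ is small, with $C$ and $c$ independent of $\rho$.

Fix $\varepsilon>0$, and let $f_i$ be the distance functions to the points of a finite $\varepsilon$-net. Then $d(x,y)\le2\varepsilon+\sum_i|f_i(x)-f_i(y)|$. Each $f_i$ lies in $\mathcal A(\sigma)=C(M)$. By Proposition 4 we can choose first $\rho$ and then $J$, both independent of $\eta$, so that
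$$\|d\|_{L^2(\tilde\pi^{K})}\le3\varepsilon,\qquad K=k(\rho)+1+J .$$
By (3) and (11), $\|\pi^K-\tilde\pi^K\|_1\to0$. Thus $\|d\|_{L^2(\pi^K)}\le4\varepsilon$ for small $\eta$, and $\operatorname{dis}(\pi^K)\le C\varepsilon$ because $D$ is Lipschitz. Since $K=(1+o(1))k_\eta$, part (b) follows from (4).

For (c), observe that every function in $\mathcal A(\sigma)$ agrees at two points with $D_x=D_y$. The rows of $D$ are therefore distinct. Lemma 6 applies at time $K$ once $\varepsilon$ is small. $\blacksquare$

**Remark.** If $\dim\mathcal V=1$, Lemma 9 shows that $\mathcal V$ is spanned by a PSD kernel. If this kernel is resolving, then for every $\Xi$ outside a closed hyperplane, one of the two starts $\pm\eta\Xi$ succeeds. We show next that symmetry can remove even this sign ambiguity.

## 4 Results for Matching Tasks

### 4.1 Shape Correspondence

**Definition 13 (Axial Shape).** A space with $D=d$ is *axial of order $m\ge1$* if $\Gamma=O(m)$ acts continuously on it by measure-preserving isometries, and there is a continuous equivariant map $z:M\to\mathbb R^m$, not identically zero, such that:

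(i) $gx=x$ whenever $gz(x)=z(x)$;

(ii) $d(x,y)<d(x,gy)$ whenever $g$ is a reflection and $z(x),z(y)$ lie strictly on the same side of its hyperplane.

Order one is mirror symmetry. Order two includes surfaces and solids of revolution, and the sphere $S^{m-1}$ has order $m$.

Both conditions are immediate for an invariant subset of $\mathbb R^p\times\mathbb R^m$ with Euclidean distance, where $z$ is the second coordinate. For geodesic distance on a closed connected manifold, (i) implies (ii). Indeed, a shortest path from $x$ to $gy$ passes through a point fixed by $g$. Reflecting its second part gives a path of equal length from $x$ to $y$. That path is not shortest, since geodesics do not branch.

**Theorem 14 (Matching Symmetric Shapes).** Let $M$ be an axial shape whose colour classes are its orbits.

(a) From the product start, BPG converges to a coupling of positive distortion.

(b) There is a bounded linear surjection $Z:\mathbb B\to\mathbb R^{m\times m}$ such that all conclusions of Theorem 12 hold whenever $\det Z(\Xi)\ne0$.

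(c) There are $C,c>0$, depending only on $M$ and $t$, with the following property. For all $\ell\ge1$ and $\varepsilon>0$ there is $\eta_0>0$ such that, if $0<\eta\le\eta_0$ and the finite spaces $X,Y$ satisfy
$$\mathrm{GW}(X,M)+\mathrm{GW}(Y,M)\le\eta^C,$$
then BPG on $X,Y$ with the random start (2) satisfies
$$\mathbb P\big(\operatorname{dis}(\pi^k)\le\varepsilon\text{ for all }k\ge C\log(1/\eta)\big)\ge1-Ce^{-c\ell}-\varepsilon .$$

In (c), the spaces $X$ and $Y$ may have any sizes. They need not be symmetric or isomorphic, and their kernels need not be metrics.

*Proof.* The measure $\mu_x$ is uniform on the orbit of $x$, so Assumption 7 holds. The support of $\beta$ contains pairs $(x,y)$ and $(x,y')$ with $y\ne y'$. This proves (a).

**Step 1: The Spectrum of $H$.** The kernel $D_\perp$ vanishes when either argument has $z=0$. By (i), the set $\{z\ne0\}$ is parametrized by pairs $(q,\omega)$, where $q$ is an orbit and $\omega=z/|z|\in S^{m-1}$. On this set, $\mu$ is the product of a measure $\nu$ and the uniform measure. By invariance,
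$$d\big((q,\omega),(q',\omega')\big)=\varphi_{qq'}(\omega\cdot\omega').$$
The function $\varphi_{qq'}$ is strictly decreasing: if $\omega\cdot\omega'>\omega\cdot\omega''$, apply (ii) to the reflection that exchanges $\omega'$ and $\omega''$.

By the Funk–Hecke formula, this kernel acts on spherical harmonics of degree $l$ as a scalar $c_l(q,q')$. We claim that
$$c_1<0,\qquad|c_l|<|c_1|\quad(l\ge2).\tag{12}$$
For $m=1$ only the degrees $0$ and $1$ occur, and $2c_1=\varphi(1)-\varphi(-1)$. For $m\ge2$, let $w(s)\propto(1-s^2)^{(m-3)/2}$ be the density of $\omega\cdot\omega'$. Let $p_l$ and $\tilde p_l$ be the Gegenbauer polynomials of $S^{m-1}$ and $S^{m+1}$, normalized to equal $1$ at $s=1$. They satisfy $(m-1)p_lw=-\big((1-s^2)w\tilde p_{l-1}\big)'$. Integration by parts gives
$$c_l=\int_{-1}^1\varphi\,p_l\,w\,\mathrm ds=\frac1{m-1}\int_{-1}^1(1-s^2)\,w\,\tilde p_{l-1}\,\mathrm d\varphi .$$
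Now $\tilde p_0=1$, while $|\tilde p_{l-1}|<1$ on $(-1,1)$ for $l\ge2$. This proves (12).

Under $\beta$, the two points share their orbit and have independent directions. So $H$ splits according to pairs of degrees $(l,l')$. It vanishes if $ll'=0$. Otherwise it acts on $L^2(\nu)$ through the kernel $c_lc_{l'}$. By Jentzsch's theorem, the strictly positive kernel $c_1^2$ has a simple top eigenvalue with a positive eigenfunction $\psi$. By (12), every other block has strictly smaller norm. Therefore $\mathcal V=\{\sigma_Z:Z\in\mathbb R^{m\times m}\}$, where
$$\sigma_Z\big((q,\omega),(q',\omega')\big)=\mathsf k(q,q')\,\omega^{\mathsf T}Z\omega',\qquad \mathsf k(q,q')=\int c_1(q,u)c_1(q',u)\psi(u)\,\mathrm d\nu(u).$$
The kernel $\mathsf k$ is strictly positive and PSD.

**Step 2: Polar Decomposition.** The group acts by $Z\mapsto gZh^{\mathsf T}$. Orthogonal matrices span $\mathbb R^{m\times m}$, so Assumption 10 holds. Define $Z(\Xi)$ by $\Theta\Xi=\sigma_{Z(\Xi)}$.

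If $Z(\Xi)$ is invertible, its polar decomposition supplies a group element that maps it to a positive definite matrix $Z$. Then $\sigma_Z\succeq0$. For $y=(q_0,\omega_0)$,
$$\big(T\sigma_Z(y,\cdot)\big)(q,\omega)=\omega_0^{\mathsf T}Z\omega\int c_1(q,u)\,\mathsf k(q_0,u)\,\mathrm d\nu(u),$$
and the integral is nonzero. These functions separate the points of each orbit, while $\mathcal A$ separates the orbits. Hence $\sigma_Z$ is resolving, which proves (b).

**Step 3: The Random Start.** By (5), every $\sigma\in\mathcal V$ equals $\lambda^{-1}G(\sigma\beta)$, which is an integral of kernels $D_x\otimes D_y$. So the values of the continuous map $(x,y)\mapsto Z(D_x\otimes D_y)$ span $\mathbb R^{m\times m}$. Since $\mu$ has full support, its values at $m^2$ random pairs span with positive probability. Its values at $\ell$ random pairs therefore span with probability at least $1-Ce^{-c\ell}$. In that case $\det Z(\Xi)$ is a nonzero polynomial in $\xi_1,\dots,\xi_\ell$, so it is almost surely nonzero.

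**Step 4: Noise and Discretization.** Put $\delta=\mathrm{GW}(X,M)+\mathrm{GW}(Y,M)\le1$, and let $\gamma_X,\gamma_Y$ be optimal couplings. Lift the run on $X,Y$ and the run on $M,M$ to the probability spaces $(X\times M,\gamma_X)$ and $(Y\times M,\gamma_Y)$, by pulling back all kernels and densities. Both lifted runs still satisfy (1). We mark the first with hats, and draw the random points of both starts jointly from $\gamma_X$ and $\gamma_Y$.

For all couplings $\pi,\pi'$ of the lifted spaces, $|\langle\hat G(\pi)-G(\pi),\pi'\rangle|\le\delta$. Also, $|\hat\Xi-\Xi|$ is bounded by an additive kernel whose integral has expectation at most $\delta$. With probability at least $1-\sqrt\delta$, that integral is at most $\sqrt\delta$. On this event, Lemma 2 shows that $u_k=\|\hat\pi^k-\pi^k\|_1$ satisfies
$$u_k^2\le\langle\hat S^k-S^k,\hat\pi^k-\pi^k\rangle\le2(k+1)\sqrt\delta+u_k\sum_{j<k}u_j .$$
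Hence $u_k\le2^k\sqrt{2(k+1)}\,\delta^{1/4}$. At $k=\lceil2k_\eta\rceil$ this tends to zero, provided that $\delta\le\eta^C$ with $C$ large. The distortion of $\hat\pi^k$ for $X,Y$ is at most $(\operatorname{dis}(\pi^k)^2+2u_k)^{1/2}+\delta$. Part (c) now follows from (b), Step 3 and (4). $\blacksquare$

The hypothesis on colour classes holds whenever the mean distance $T1$ separates orbits. This covers uniform spheres and balls. It also holds for geodesic distance on a surface of revolution where a pole $p$ is the only maximizer of $T1$, because then $d(p,\cdot)\in\mathcal A$. We now show that it is generic, by a perturbation argument in the style of [11].

**Proposition 15 (Genericity).** Let $M$ be an axial shape of one of the following kinds: a subset of Euclidean space with Euclidean distance, a closed connected Riemannian manifold with $m=1$, or a closed connected surface of revolution that meets its axis, with geodesic distance. For a residual set of positive invariant continuous functions $\varrho$, the colour classes for the normalized measure $\varrho\mu$ are the orbits.

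*Proof.* Let $\phi_y(x)$ be the mean distance from $x$ to the orbit of $y$. These functions separate orbits in all three cases. In the first, Euclidean distance is strictly negative definite on signed measures of mass zero. In the second, the mirror $\{z=0\}$ is a hypersurface, and a point is determined up to reflection by a nearest mirror point and the distance to it. In the third, take $y$ to be a pole.

Consider $T_\varrho f=T(\varrho f)$ on invariant functions. It is self-adjoint in $L^2(\varrho\mu)$, whose inner product we use in this proof. Call an eigenfunction $\phi$ *hidden* if its eigenvalue $\theta$ is nonzero and $\langle\phi,1\rangle=0$. If there is none, the functions $T_\varrho^j1$ span a subspace whose closure contains $(\ker T_\varrho)^\perp$. Then $T_\varrho f\in\mathcal A$ for all inv/ariant $f\in L^2$. Concentrating $f$ near an orbit gives $\phi_y\in\mathcal A$, as required.

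The set of $\varrho$ having a hidden eigenfunction with $|\theta|\ge\varepsilon$ is closed. By Baire's theorem, it suffices to show that it has no interior. Suppose that it contains an open set. After shrinking this set and decreasing $\varepsilon$, the finitely many eigenvalues with $|\theta|\ge\varepsilon$ have constant multiplicities. Under the perturbation $\varrho_s=(1+sh)\varrho$, an eigenvalue splits to first order according to the matrix $\theta\langle h\phi_a,\phi_b\rangle$, where $(\phi_a)$ is an orthonormal eigenbasis. This matrix must be scalar for every invariant $h$. For $a\ne b$ that would force both $\phi_a\phi_b=0$ and $\phi_a^2=\phi_b^2$. So these eigenvalues are simple, and on a smaller open set one smoothly varying unit eigenfunction $\phi$ is always hidden.

Let $\chi\perp\phi$ be the continuous solution of $(\theta-T_\varrho)\chi=1$. Differentiating the eigenvalue equation gives $(\theta-T_\varrho)\dot\phi=T_\varrho(h\phi)-\dot\theta\phi$. Pairing with $\chi$ gives $\langle\dot\phi,1\rangle=\langle h\phi,\theta\chi-1\rangle$. Since $\phi$ stays hidden,
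$$0=\langle\dot\phi,1\rangle+\langle h\phi,1\rangle=\theta\langle h\phi,\chi\rangle .$$
Thus $\phi\chi=0$ throughout the open set.

Take a nonzero invariant $h\ge0$ with compact support in $\{\phi\ne0\}$. For small $s$, the function $\chi_s$ vanishes on that support, so $(\theta_s-T_\varrho)\chi_s=1$. Moreover, $\dot\theta=\theta\langle h\phi,\phi\rangle\ne0$. For $x$ in the support of $h$, the analytic function $\zeta\mapsto\big((\zeta-T_\varrho)^{-1}1\big)(x)$ therefore vanishes on an interval, and hence on the connected resolvent set. But it is asymptotic to $1/\zeta$ at infinity, a contradiction. $\blacksquare$

### 4.2 Graph Alignment

For regular graphs the saddle is the product coupling, and every constant can be made polynomial. Let $A$ be the adjacency matrix of a regular graph on $n\ge3$ vertices. The input consists of this graph and a relabelled copy, which we identify with it for the analysis. Let $Av=\theta v$, where $\sum_iv_i=0$ and $\sum_iv_i^2=n$. Suppose that for some $\gamma\in(0,1]$:

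- **(G1)** Counted with multiplicity, all other eigenvalues of $A$ on $\mathbf 1^\perp$ have modulus at most $|\theta|-\gamma$.
- **(G2)** There is a partition $\mathcal P_0$ such that $|v_i-v_j|\ge\gamma$ for $i,j$ in different cells, and colour refinement started from $\mathcal P_0$ ends with singletons.

**Theorem 16 (Exact Recovery on Regular Graphs).** Let $\|\Xi\|_F=n$ and $\xi=v^{\mathsf T}\Xi v/n^2>0$. Put $Q=n/(t\gamma\xi)$. If $\log(1/\eta)\ge Q^{65}$, then there is $K\le3Q^2\log(1/\eta)$ such that
$$\|\pi^k-\iota\|_1\le\Big(1+\frac t{8n}\Big)^{K-k}\qquad\text{for all }k\ge K .$$

*Proof.* We follow the three steps of Theorem 12, without optimizing exponents. Use the norm $|R|=\|R\|_F/n$, so that $|R|\le\|R\|_\infty\le n|R|$. Put $\sigma=vv^{\mathsf T}$, $U^k=S^k_\perp$ and $a_k=\eta\Lambda^k$. Here $\lambda=\theta^2/n^2$ and $t\lambda\ge Q^{-2}$. The kernel $S^k-U^k$ is additive, so $\pi^k=\Pi(U^k)$. Tildes refer to the PSD run started at $\eta\xi\sigma$.

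**Step 1: Alignment.** The map $I+tL$ is self-adjoint, with top eigenpair $(\Lambda,\sigma)$. By (G1), its other eigenvalues have modulus at most $\Lambda-Q^{-2}$. By (7),
$$|U^{k+1}-(I+tL)U^k|\le n^2|U^k|^2 .$$
If $|U^j|\le2a_j$ for all $j<k$, the accumulated error is at most $4n^2\sum_{j<k}\Lambda^{k-1-j}a_j^2\le4Q^4a_k^2$. By induction, as long as $4Q^4a_k\le1$, we have $|U^k|,|\tilde U^k|\le2a_k$ and
$$|U^k-\xi a_k\sigma|\le a_ke^{-k/(2Q^2)}+4Q^4a_k^2,\qquad|\tilde U^k-\xi a_k\sigma|\le4Q^4a_k^2.\tag{13}$$

**Step 2: Comparison.** In this range, Lemma 2 shows that the densities $p,\tilde p$ of $\pi^k,\tilde\pi^k$ are at most $1+2n^3a_k$. Applying the same lemma with $F=p-\tilde p$ gives $|p-\tilde p|\le(1+2n^3a_k)|U^k-\tilde U^k|$. Therefore
$$|U^{k+1}-\tilde U^{k+1}|\le\Lambda(1+2n^3a_k)\,|U^k-\tilde U^k| .$$
Let $k_0$ and $k_1$ be the last indices with $a_k\le\sqrt\eta$ and $a_k\le Q^{-20}$, respectively. Then $k_0\ge\frac12\log(1/\eta)-1$ and $\prod_{k<k_1}(1+2n^3a_k)\le2$. Using (13) at $k_0$, we get
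$$\|U^{k_1}-\tilde U^{k_1}\|_\infty\le4na_{k_1}\big(e^{-k_0/(2Q^2)}+4Q^4\sqrt\eta\big)\le\eta^{1/(4Q^2)}.\tag{14}$$

**Step 3: Refinement.** Put $P=tG(\tilde\pi^{k_1})$ and $a=a_{k_1}\ge Q^{-20}/2$. Since $P_\perp=\tilde U^{k_1+1}-\tilde U^{k_1}$, (13) gives $|P_\perp-t\lambda\xi a\sigma|\le20Q^4a^2$.

Let $i,j$ lie in different cells of $\mathcal P_0$, and let $w=A_i-A_j$ be the difference of their rows. Then $w$ has mean zero and $\langle w,v\rangle^2\ge\lambda\gamma^2$. Hence
$$\langle w,Pw\rangle\ge Q^{-6}a-20Q^4a^2\ge Q^{-26}/4 .$$
By Lemma 3(b), $t\tilde\pi^k(w,w)\ge Q^{-57}$ for all $k>k_1$. So $\Delta_{\tilde S^k}(i,j)$ grows by at least $Q^{-57}$ per step. Within $Q^{60}$ steps it exceeds $b=2\log(64n^2)$, and it never decreases.

Suppose that $\Delta_{\tilde S^k}\ge b$ between any two cells of a partition $\mathcal P$. Since
$$\tilde\pi^k_{ij}=(\tilde\pi^k_{ii}\tilde\pi^k_{jj})^{1/2}e^{-\Delta_{\tilde S^k}(i,j)/2},$$
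the total mass between different cells is at most $1/(64n)$. Let $i,j$ have different numbers of neighbours in a cell $\mathcal C$, and put $w=A_i-A_j$. Then $|\langle w,1_{\mathcal C}\rangle|\ge1/n$, and so
$$\tilde\pi^k(w,w)\ge\tilde\pi^k(w,1_{\mathcal C})^2\ge1/(4n^2).$$
After at most $Q^{60}$ further steps, the bound $\Delta_{\tilde S^k}\ge b$ therefore holds for the next partition of colour refinement.

By (G2), the off-diagonal mass of $\tilde\pi^K$ is at most $1/(64n)$ for some $K\le k_1+1+Q^{61}$. The same argument shows that the rows of $A$ are distinct. Additive kernels do not affect the couplings, so (3) and (14) give
$$\|\pi^K-\tilde\pi^K\|_1\le2^{K-k_1}\eta^{1/(4Q^2)}\le1/(64n).$$
Lemma 6 applies with $\kappa=1/n$. Finally, $k_1\le2Q^2\log(1/\eta)$, which gives the bound on $K$. $\blacksquare$

**Corollary 17 (Almost All Dense Regular Graphs).** Fix $\varepsilon>0$ and $t\in(0,1]$. Take a uniformly random $d_n$-regular graph with $n^{2/3+\varepsilon}\le d_n\le n/2$ and $nd_n$ even. Draw $\Xi$ uniformly from $\{\|\Xi\|_F=n\}$, and set $\eta=e^{-n^C}$ for a large absolute constant $C$. With probability $1-o(1)$, one of the two runs started at $\pm\eta\Xi$ converges to the isomorphism, and rounding its rows recovers the isomorphism after $n^{O(1)}$ iterations. A single run does so with probability at least $1/2-o(1)$.

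*Proof.* We use two known results. Let $\theta_1\ge\dots\ge\theta_n$ be the eigenvalues of $A$, and put $q=\sqrt{d_n(n-d_n)/n}$.

- He [8] proved edge universality in this range. At either edge, any fixed number of extreme nontrivial values $(\theta_i+d_n/n)/q$, centred at $\pm2$ and multiplied by $n^{2/3}$, have the same joint limit law as for the Gaussian orthogonal ensemble.
- Isaev et al. [10] proved that if $d_n\to\infty$ and $n-d_n\to\infty$, then with probability $1-o(1)$ colour refinement turns every nontrivial initial colouring into singletons.

The limiting edge eigenvalues are almost surely distinct, and $1/n\ll qn^{-2/3}\ll d_n/n$. Thus (G1) holds with $\theta=\theta_n$ and $\gamma=1/n$, with probability $1-o(1)$. The entries of $v$ have mean $0$ and variance $1$, so their sorted list has a gap of at least $1/n$. Cutting at this gap gives (G2). Finally, $\xi$ has a symmetric law and $\mathbb P(|\xi|<n^{-2})=O(1/n)$. Apply Theorem 16 with $Q\le n^4/t$. $\blacksquare$

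**Remark.** These graphs can be matched much faster by combinatorial methods; see [10], and [3] for spectral ones. The point of the corollary is that the unmodified GW solver matches them, although it never moves from the product start.

## 5 Closing Remark

We have shown that a small random start takes BPG past the saddle determined by colour refinement and on to a global optimum. On axial shapes almost every direction works, because every surviving direction is PSD relative to some isometry. On typical dense regular graphs only one sign has to be guessed.

The results have limits. They assume exact Sinkhorn projections, so they do not cover the single-loop method of [14]. They treat one symmetry-breaking event, whereas a shape with several independent mirrors needs a sequence of them. The guarantee for noisy shapes is additive and has no explicit rate. The guarantee for graphs is noiseless and uses a perturbation with polynomially many bits of precision. Finite rotation groups, as for the octopus in [14], remain open, because the polar factor of the surviving direction need not be a symmetry.
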